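# A Short Proof for the Extended Iterative Proportional Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Luo extended iterative proportional scaling to posynomial systems $\sum_j a_{sj}p_j=c_s$, $p_j=\pi_j\prod_s x_s^{a_{sj}}$, with real $a_{sj}$ and positive $\pi_j,c_s$, whose linear part has a positive solution. Their algorithm is a bisection. It rests on a monotonicity property, which they prove with the implicit function theorem and a matrix inequality. We obtain this property, in strict form, by comparing two solutions and using the fact that the logarithm is increasing. This leads to a self-contained proof that the algorithm is correct and needs only logarithmically many runs of iterative scaling, each run being regarded as exact.

## 1. Introduction

Write $\mathbb P=\mathbb R_{>0}$. Let $A=(a_{sj})$ be a real $n\times m$ matrix, and let $\pi\in\mathbb P^m$ and $c\in\mathbb P^n$. The *posynomial system* with these data asks for $x\in\mathbb P^n$ such that

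$$Ap=c,\qquad p=\pi x^A,\quad\text{where }(\pi x^A)_j=\pi_j\prod_{s=1}^n x_s^{a_{sj}}. \tag{1.1}$$

Its solutions describe equilibria of reversible reaction networks. As in [6], we assume that $Ay=c$ has a solution $y\in\mathbb P^m$ and that $A$ has rank $n$. The rank condition is harmless, because deleting dependent rows does not change the conditions on $p$.

Suitably normalized systems can be solved by the *iterative proportional scaling* (IPS) of Darroch and Ratcliff [2]. Here and below, products, quotients and logarithms of vectors are taken coordinatewise.

**Theorem 1.1.** *Let $B$ be a nonnegative matrix whose columns each sum to $1$. Let $d$ be a positive vector with $d=By$ for some $y\in\mathbb P^m$. Then the sequence*

$$p^{(0)}=\pi,\qquad p^{(i+1)}=p^{(i)}\bigl(d/Bp^{(i)}\bigr)^B$$

*converges to the only vector $p$ of the form $\pi x^B$ with $Bp=d$.*

To solve (1.1) in general, Huang and Luo [6] introduce for each $v>0$ the system

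$$S_v:\qquad Aq=vc,\qquad \sum_j q_j=1,\qquad q=z\,\pi x^A,$$

in the unknowns $(x,z)\in\mathbb P^{n+1}$. Row operations bring $S_v$ into the form of Theorem 1.1. They then search for a $v$ at which $z=v$.

Let $\alpha$ and $\beta\le\infty$ be the infimum and supremum of $\sum_j y_j$ over $\{y\ge0: Ay=c\}$. Put $I=\{v>0:\alpha<1/v<\beta\}$ and $\mathbf 1=(1,\dots,1)$. The following theorem collects the main result of [6], with strict monotonicity and explicit constants. As in [6], we count runs of IPS and regard each run as returning its limit.

**Theorem 1.2.** *Suppose that $A$ has rank $n$ and $Ay=c$ has a positive solution. Then (1.1) has exactly one positive solution $x^*$. Put $p^*=\pi(x^*)^A$ and $u=1/\sum_j p_j^*$. If $\mathbf 1$ is in the row space of $A$, then $u=1/\alpha$ and one run of IPS finds $p^*$. Otherwise the following hold.*

*(a) $S_v$ has a positive solution if and only if $v\in I$. The solution is unique, and one run of IPS finds it. Denote its values of $x,z,q$ by $x(v),g(v),q(v)$.*

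*(b) The function $g(v)/v$ is strictly decreasing on $I$, and $u$ is the unique fixed point of $g$. Moreover $x(u)=x^*$ and $q(u)/u=p^*$.*

*(c) For $0<\epsilon\le1$, a bisection search finds $v\in I$ with $|v-u|\le\epsilon$ and $|1/v-1/u|\le\epsilon$, together with the solution of $S_v$, in at most*

$$2|\log_2u|+\log_2(1/\epsilon)+6$$

*runs of IPS. As $\epsilon\to0$, we have $q(v)/v\to p^*$ and $x(v)\to x^*$.*

The central claim is (b). Huang and Luo prove it by differentiating along an implicitly defined curve. For $0$–$1$ matrices and $\pi=\mathbf 1$, Forcina [4, Lemma 1] gives a shorter derivative computation, which relies on the smooth parametrization of exponential families. Our proof never differentiates $g$, and does not even need it to be continuous. With $p(v)=q(v)/v$, it consists of the identity

$$\sum_j\bigl(p_j(v)-p_j(w)\bigr)\log\frac{p_j(v)}{p_j(w)}=\Bigl(\frac1v-\frac1w\Bigr)\log\frac{g(v)/v}{g(w)/w},$$

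in which every term on the left is nonnegative.

Section 2 proves two classical lemmas. Section 3 applies them to the geometric proposition on which [6] is built. Section 4 proves Theorem 1.2 directly from the same lemmas, and Sect. 5 compares the argument with earlier ones. Appendix A proves Theorem 1.1 and gives the row operations, so that no result from the references is assumed.

## 2. Geometric Perspective

In this section $A$ may have any rank. Let $V_A=\{\pi x^A:x\in\mathbb P^n\}$. Since

$$\log(\pi x^A)=\log\pi+A^T\log x,$$

the set $\log V_A$ is a translate of the row space of $A$. In particular, $V_A$ is closed in $\mathbb P^m$. When $A$ has rank $n$, this linear equation determines $x$ as a continuous function of $p\in V_A$.

For $p,p'\in\mathbb P^m$, define

$$J(p,p')=\sum_j(p_j-p'_j)(\log p_j-\log p'_j).$$

Because the logarithm is increasing, $J(p,p')>0$ unless $p=p'$. For statements about convergence we use the mean value theorem in the form

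$$J(p,p')\ge\sum_j\frac{(p_j-p'_j)^2}{\max(p_j,p'_j)}. \tag{2.1}$$

Thus, for fixed $p'$, the condition $J(p,p')\to0$ forces $p\to p'$.

**Lemma 2.1.** *If $p=\pi x^A$ and $p'=\pi(x')^A$, then*

$$J(p,p')=\langle Ap-Ap',\ \log x-\log x'\rangle.$$

*Proof.* Take the inner product of $\log p-\log p'=A^T(\log x-\log x')$ with $p-p'$. □

This identity is the usual tool for proving uniqueness of chemical equilibria [3, 5]. The next lemma is a form of Birch's theorem [1], with its standard proof by minimization (compare [3, Appendix B]).

**Lemma 2.2.** *For every $y\in\mathbb P^m$ there is exactly one $p\in V_A$ with $Ap=Ay$.*

*Proof.* Let

$$F(p)=\sum_j(p_j-y_j\log p_j). \tag{2.2}$$

Each summand is bounded below and tends to $+\infty$ as $p_j\to0$ or $p_j\to\infty$. So the sublevel sets of $F$ are compact subsets of $\mathbb P^m$, and $F$ attains a minimum on $V_A$. At a minimizer $p=\pi x^A$,

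$$0=x_s\frac{\partial}{\partial x_s}F(\pi x^A)=(Ap)_s-(Ay)_s,\qquad s=1,\dots,n.$$

If $p'\in V_A$ also satisfies $Ap'=Ay$, then $J(p,p')=0$ by Lemma 2.1, so $p'=p$. □

## 3. Geometric Property

The following is Proposition 3.1 of [6], with a strict inequality. It is not needed for our proof of Theorem 1.2. We include it because Huang and Luo also apply it to ill-conditioned systems.

**Proposition 3.1.** *Suppose that $A$ has rank $n$ and $Ay=c$ has a positive solution. Let $f(x)=A(\pi x^A)-c$. The positive solutions of $f_1=\dots=f_{n-1}=0$ form a continuous curve $\{(X(t),t):t>0\}$, and $\varphi(t)=f_n(X(t),t)$ is strictly increasing.*

*Proof.* Fix $x_n=t$. Apply Lemma 2.2 to the first $n-1$ rows of $A$, which are independent, with weights $\pi_jt^{a_{nj}}$. This gives a unique $X(t)$. Put $P(t)=\pi(X(t),t)^A$. Only the last coordinate of $AP(t)$ depends on $t$, so Lemma 2.1 reads

$$J(P(t),P(t'))=\bigl(\varphi(t)-\varphi(t')\bigr)(\log t-\log t').$$

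If $t\ne t'$, then $P(t)\ne P(t')$ because $A$ has rank $n$, and the left side is positive. Hence $\varphi$ is strictly increasing.

A monotone function on $\mathbb P$ is locally bounded, so the right side tends to $0$ as $t\to t'$. Therefore $P(t)\to P(t')$ and $X(t)\to X(t')$. □

The curve is also smooth, although we never use this. The Jacobian of $(f_1,\dots,f_{n-1})$ in the variables $\log x_1,\dots,\log x_{n-1}$ is a principal submatrix of the positive definite matrix $A\operatorname{diag}(P(t))A^T$, so the implicit function theorem applies.

## 4. The Algorithm

We now prove Theorem 1.2. Lemma 2.2 gives the existence and uniqueness of $p^*$, and hence of $x^*$. Let $\bar A$ be $A$ with the row $\mathbf 1$ appended. Then $S_v$ reads

$$\bar Aq=(vc,1),\qquad q=\pi(x,z)^{\bar A}.$$

Whenever its linear part has a positive solution, Lemma 2.2 gives a unique $q$, and one run of IPS finds it (Proposition A.1). Substitution shows that

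$$(x,z)=(x^*,u)\ \text{ solves } S_u,\ \text{ with } q=up^*. \tag{4.1}$$

If $\mathbf 1$ is in the row space of $A$, then $\sum_jy_j$ is constant on $\{Ay=c\}$. So $u=1/\alpha$, and one run on $S_u$ finds $up^*$. From now on, suppose that $\mathbf 1$ is not in the row space.

*Proof of (a).* The set $Y=\{y>0:Ay=c\}$ is nonempty and convex. It is open in the affine space $\{Ay=c\}$ and dense in $\{y\ge0:Ay=c\}$. The linear function $\sum_jy_j$ is not constant on this affine space, so it maps $Y$ onto the open interval $(\alpha,\beta)$. Substituting $q=vy$ shows that $\bar Aq=(vc,1)$ has a positive solution exactly when $v\in I$. Finally, $q$ determines $(x,z)$ by linear algebra, since $\bar A$ has rank $n+1$. □

*Proof of (b).* Put $h(v)=g(v)/v$ and $p(v)=q(v)/v$. Then

$$p(v)=\pi\bigl(x(v),h(v)\bigr)^{\bar A},\qquad \bar Ap(v)=(c,1/v).$$

Lemma 2.1 gives

$$J(p(v),p(w))=\Bigl(\frac1v-\frac1w\Bigr)\bigl(\log h(v)-\log h(w)\bigr). \tag{4.2}$$

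If $v<w$, then $p(v)$ and $p(w)$ have different coordinate sums, so the left side is positive. Hence $h(v)>h(w)$. By (4.1), we have $u\in I$, $h(u)=1$, $x(u)=x^*$ and $p(u)=p^*$. Since $h$ is strictly decreasing, $g$ has no other fixed point. □

We can now *test* whether any given $v>0$ satisfies $v\le u$, using at most one run of IPS. The answer is yes if $1/v\ge\beta$, and no if $1/v\le\alpha$. Otherwise we solve $S_v$, and the answer is yes exactly when $g(v)\ge v$. The search proceeds as follows.

1. Find $\alpha$ and $\beta$ by linear programming.
2. Test $v=1$. Keep doubling $v$ if the answer is yes, or halving it if the answer is no, until the answer changes. This gives the integer $k$ with $2^k\le u<2^{k+1}$.
3. Bisect $[2^k,2^{k+1}]$ a total of $N=|k|+\lceil\log_2(1/\epsilon)\rceil$ times, using the test to keep a half that contains $u$.
4. Choose any $v$ in both $I$ and the final interval. (Their intersection is nonempty, since it contains $u$.) Solve $S_v$ and return $v$, $x(v)$ and $p(v)$.

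*Proof of (c).* Step 2 makes at most $|k|+2$ tests. Since $|k|\le|\log_2u|+1$, the total number of runs is at most

$$|k|+2+N+1\le2|\log_2u|+\log_2(1/\epsilon)+6.$$

Both $u$ and $v$ are at least $2^k$, so

$$|v-u|\le2^{k-N}\le\epsilon,\qquad |1/v-1/u|\le2^{-k-N}\le\epsilon.$$

The coordinates of $p(v)$ and $p^*$ are at most $1/v$ and $1/u$ respectively. Thus (2.1), and (4.2) with $w=u$, give

$$\|p(v)-p^*\|_2^2\le\max(1/u,1/v)\,|\log h(v)|\,\epsilon.$$

The monotone function $\log h$ is bounded near the interior point $u$ of $I$. So for a fixed system the right side is $O(\epsilon)$ as $\epsilon\to0$. Therefore $p(v)\to p^*$ and $x(v)\to x^*$. □

**Remark 4.1.** The search in [6] starts from $[\alpha,\beta]$, regarded as a range for $1/u$. The same test justifies that choice. We start at $v=1$ so that the count does not depend on $\alpha$ or $\beta$.

The domain of $g$ is also written as $[\alpha,\beta]$ in [6], and should be read as $I$. For example, take $A=(1\ \ 2)$, $\pi=(1,1)$ and $c=3$. Then $[\alpha,\beta]=[3/2,3]$, whereas $q(v)=(2-3v,\,3v-1)$ is positive exactly on $I=(1/3,2/3)$. Here $g(v)=(2-3v)^2/(3v-1)$ and $u=1/2$.

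## 5. Comparison

To prove monotonicity, Huang and Luo construct a differentiable curve by the implicit function theorem and compute its tangent by inverting a Jacobian. They then express the derivative of $f_n$ as a quadratic form and prove a Schur complement inequality to find its sign. Lemma 2.1 replaces these four steps. They also quote existence and uniqueness from [3] and the convergence of IPS from [2], both of which are proved here.

The closest later argument we know is Forcina's [4, Lemma 1], which Klimova and Rudas [8] use to justify a related algorithm. In our notation it shows, for $0$–$1$ matrices and $\pi=\mathbf 1$, that $-\log g$ has a positive derivative. It requires the differentiability of the inverse of the mean-value map and the positive definiteness of the information matrix.

Forcina's conclusion that $g$ itself decreases also follows by comparing two solutions, for all the systems in Theorem 1.2(a). Let $v<w$ in $I$, and put $q=q(v)$ and $q'=q(w)$. Take the inner product of

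$$\log(q/q')=\log\bigl(g(v)/g(w)\bigr)\mathbf 1+A^T\log\bigl(x(v)/x(w)\bigr)$$

with the vector $q/v-q'/w\in\ker A$. The result is

$$\frac1v\sum_jq_j\log\frac{q_j}{q'_j}+\frac1w\sum_jq'_j\log\frac{q'_j}{q_j}=\Bigl(\frac1v-\frac1w\Bigr)\log\frac{g(v)}{g(w)}.$$

The probability vectors $q$ and $q'$ differ because $vc\ne wc$. Both sums are therefore positive, by the inequality $\log t<t-1$ for $t\ne1$. Hence $g(v)>g(w)$.

In another direction, Klimova and Kuhn [7] show that for nonnegative integer matrices a rescaled IPS solves (1.1) without an outer search. That theorem does not cover negative entries or the monotonicity of $g(v)/v$.

Our ingredients are classical. Lemma 2.1 expresses the monotonicity of the gradient of a convex function, and comparing two equilibria instead of differentiating is a familiar device in comparative statics [9]. The contribution here is to apply the uniqueness identity to two different members of the family $S_v$, which yields all the monotonicity that the algorithm requires.

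## Appendix A.

The arguments in this appendix are due to Darroch and Ratcliff [2] and are included for completeness. The descent inequality appears in the unnormalized form used here in [7, Lemmas 3.2 and 3.3].

*Proof of Theorem 1.1.* Since $By=d>0$, no row of $B$ vanishes. So the iterates are well defined, and they lie in $V_B$. Let $p$ be an iterate, let $p^+$ be the next one, and put $d'=Bp$. The weighted arithmetic–geometric mean inequality gives

$$\sum_jp_j^+\le\sum_jp_j\sum_sb_{sj}\frac{d_s}{d'_s}=\sum_sd_s.$$

We also have $\sum_jp_j=\sum_sd'_s$ and $\sum_jy_j\log(p_j^+/p_j)=\sum_sd_s\log(d_s/d'_s)$. With $F$ as in (2.2), it follows that

$$F(p)-F(p^+)\ge G(p):=\sum_sd_s\Bigl(\frac{d'_s}{d_s}-1-\log\frac{d'_s}{d_s}\Bigr).$$

The function $G$ is continuous and nonnegative, and it vanishes only when $Bp=d$. Hence the iterates stay in the compact set $V_B\cap\{F\le F(\pi)\}$. Since $F$ is bounded below, $G(p^{(i)})\to0$. Every limit point therefore lies in $V_B$ and satisfies $Bp=d$. By Lemma 2.2 there is only one such point, so the sequence converges to it. □

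**Proposition A.1.** *If $\bar Aq=(vc,1)$ has a positive solution, then one run of IPS finds the unique $q\in V_{\bar A}$ satisfying it.*

*Proof.* Choose $K>\max_{s,j}|a_{sj}|$. For $s\le n$, set

$$b_{sj}=\frac{a_{sj}+K}{2nK},\qquad d_s=\frac{vc_s+K}{2nK},$$

and let $b_{n+1,j}=1-\sum_{s\le n}b_{sj}$ and $d_{n+1}=1-\sum_{s\le n}d_s$. The matrix $B$ has positive entries, and its columns sum to $1$. The system $Bq=d$ arises from $\bar Aq=(vc,1)$ by invertible row operations. So the two systems have the same solutions, and $V_B=V_{\bar A}$. Since one of these solutions is positive, $d>0$, and Theorem 1.1 applies. □
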